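# On the Exact Expressivity of Reward Machines in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward machine specifies a reinforcement learning objective using a finite automaton and a discount factor. Subramani et al. (2024) compared this formalism with sixteen others by the orderings of stationary policies that each can induce, and showed that reward machines cannot express limit average rewards. We ask which functions of a stationary policy reward machines *do* express. In every irreducible environment with algebraic transition probabilities, we prove that machines with algebraic discount factors express exactly the rational functions whose denominators have algebraic coefficients and vanish at no policy. In particular, one finite discounted machine reproduces the limit average reward of all stationary policies exactly. For a prescribed algebraic discount factor, we prove a local–global principle: apart from a boundary case, expressibility is decided by the complex and $p$-adic poles of the objective. The arithmetic is unavoidable. We give a two-state environment whose average-reward ordering is expressible if and only if one transition probability is algebraic, and is never expressible with a rational discount factor.

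## 1 Introduction

Objectives in reinforcement learning (RL) can be specified in many formalisms, including Markov Rewards, Limit Average Rewards (LAR) and Reward Machines (RM). Subramani et al. (2024) arrange seventeen formalisms in a Hasse diagram, according to the orderings of stationary policies that they induce. RM lies near the bottom and is incomparable with LAR. Their proof that RM cannot express LAR uses continuity: the value of a reward machine is continuous in the policy, whereas average reward need not be.

A comparison of this kind does not say what a formalism contains. In this paper, we ask: **which functions of a stationary policy are the values of reward machines?** The question is especially natural in irreducible environments, the classical setting for average reward, where the discontinuity disappears.

The value of a machine is easily seen to be a rational function of the policy with no poles among the policies. We prove that, in irreducible environments with algebraic data, there is no other restriction. Thus a discounted machine can compute a long-run average exactly, although its return is dominated by early rewards and the average ignores them. We also find that the power of a discount factor depends on its arithmetic as well as its size. With rational data, $\gamma=2^{-1/n}$ always works for large $n$, while every rational $\gamma$ may fail.

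Section 2 gives definitions, and Section 3 states the results and explains the ideas behind them. Section 4 discusses earlier work and limitations. Appendix A contains worked examples, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Basic definitions

An *environment* $E=(\mathcal S,\mathcal A,\mathcal T,\mathcal I)$ has finite state and action sets, transition probabilities $\mathcal T(s'|s,a)$, and an arbitrary initial distribution $\mathcal I$. Write $\Pi$ for the set of stationary stochastic policies. A function $J:\Pi\to\mathbb R$ induces the ordering $\pi\succeq\pi'\iff J(\pi)\ge J(\pi')$. Following Subramani et al. (2024), $Ord_X(E)$ is the set of orderings that formalism $X$ can induce in $E$.

**Definition 2.1.** $E$ is *irreducible* if every $\pi\in\Pi$ induces an irreducible, possibly periodic, Markov chain on $\mathcal S$. It is *algebraic* if all transition probabilities are algebraic numbers.

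An *edge* is a triple $e=(s,a,s')$ with $\mathcal T(s'|s,a)>0$. A *path* $w$ is a finite sequence of consecutive edges, and $|w|$ is its length. Put
$$p_e=\pi(a|s)\,\mathcal T(s'|s,a),\qquad p_w=\prod_{e\text{ in }w}p_e,\qquad x_w=\gamma^{|w|}p_w .$$
For a field $F\subseteq\mathbb R$, let $F[\Pi]$ be the ring of polynomial functions on $\Pi$ with coefficients in $F$. It is a polynomial ring in $|\mathcal S|(|\mathcal A|-1)$ variables.

### 2.2 Formalism definitions

Let $e_0,e_1,\dots$ be the edges of a trajectory sampled using $\pi$.

| Formalism | Specification | Evaluation function $J(\pi)$ |
|---|---|---|
| Reward Machines (RM) | Finite set $U$, start state $u_0$, update $u_{t+1}=\delta(u_t,e_t)$, real rewards $R(u,e)$, and $\gamma\in[0,1)$ | $\mathbb E\sum_{t\ge0}\gamma^tR(u_t,e_t)$ |
| Limit Average Rewards (LAR) | Real rewards $R(e)$ | $\lim_n\frac1n\mathbb E\sum_{t<n}R(e_t)$ |

These are equivalent to the definitions of Subramani et al. (2024). A machine *expresses* its evaluation function and the ordering that this function induces.

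#### 2.2.1 Additional machinery

We need to evaluate objectives at "policies" whose action probabilities sum to one but may be negative, complex or $p$-adic. Fix a field $F\subseteq\mathbb R$ containing $\gamma$ and the transition probabilities.

**Definition 2.2.** A *generalised policy* is a unital ring homomorphism $z:F[\Pi]\to L$, written $f\mapsto f(z)$. It is *complex* if $L=\mathbb C$, and *non-archimedean* if $L$ is a field with a non-archimedean absolute value. We consider only these two kinds. A complex $z$ is *plain* if it fixes $F$. We call $z$ a *zero* of $D$ if $D(z)=0$.

A plain $z$ is simply a complex array $z(a|s)$ whose rows sum to one. Other generalised policies may also replace $\gamma$ and $\mathcal T$ by conjugates.

**Definition 2.3.** Let $m_n(z)=\sum_{|w|=n}|p_w(z)|$ for complex $z$, and $m_n(z)=\max_{|w|=n}|p_w(z)|$ for non-archimedean $z$. The *growth rate* of $z$ is $\rho(z)=\limsup_n m_n(z)^{1/n}$.

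The weights $p_w$ of the length-$n$ paths from a given state sum to one. Hence $\rho(z)\ge1$, with equality for ordinary policies. For complex $z$, $\rho(z)$ is the spectral radius of the matrix
$$\bar P_z(s,s')=\sum_a|p_{(s,a,s')}(z)|.$$

## 3 Results

### 3.1 Positive Results

**Theorem 3.1.** *Let $E$ be irreducible and algebraic. A function $J:\Pi\to\mathbb R$ is expressed by a reward machine with an algebraic discount factor if and only if $J=N/D$, where $N,D\in\mathbb R[\Pi]$, and $D$ has algebraic coefficients and no zero in $\Pi$. If the transition probabilities and the coefficients of $D$ are rational, then $\gamma=2^{-1/n}$ works for all sufficiently large $n$.* Proof: B.2.

The class includes all sums and products of Markov reward objectives with different algebraic discount factors. It also includes Regularised RL with a polynomial regulariser and an algebraic discount factor.

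For orderings, the restriction on $\gamma$ can be removed. Call an ordering *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with algebraic coefficients.

**Corollary 3.2.** *Let $E$ be irreducible and algebraic. A semialgebraic ordering belongs to $Ord_{RM}(E)$ if and only if it is induced by some $N/D$, where $N,D\in\mathbb R[\Pi]$ and $D$ has no zero in $\Pi$.* Proof: B.2.

**Corollary 3.3.** *Let $E$ be irreducible and algebraic. For every LAR specification, there is a reward machine with $J_{RM}(\pi)=J_{LAR}(\pi)$ for all $\pi\in\Pi$. Hence $Ord_{LAR}(E)\subseteq Ord_{RM}(E)$.* Proof: B.2.

On these environments, the Hasse diagram therefore gains an arrow from RM to LAR. All three statements follow from a criterion for a fixed discount factor.

**Theorem 3.4 (Local–global principle).** *Let $E$ be irreducible, and let $F\subset\mathbb R$ be a number field containing the transition probabilities and $\gamma\in(0,1)$. Let $N\in\mathbb R[\Pi]$ and $0\ne D\in F[\Pi]$.*

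1. *If $N$ and $D$ are coprime and a machine with discount factor $\gamma$ expresses $N/D$, then every zero $z$ of $D$ satisfies*
$$|\gamma(z)|\,\rho(z)\ge1.$$
2. *If $|\gamma(z)|\rho(z)>1$ at every complex zero of $D$, and at every non-archimedean zero with $|\gamma(z)|<1$, then a machine with discount factor $\gamma$ expresses $N/D$.*

Proof: B.2.

The machine in part 2 reads a block of transitions and then stops, restarts, or restarts with all rewards negated. If the signed, discounted probability of restarting is $W$, this produces the denominator $1-W$. We therefore need $W\equiv1\pmod D$. The difficulty is that the machine is deterministic, so each block can only have coefficient $0$ or $\pm1$. We use the complex zeros to find a solution with small fractional coefficients, and use this solution as a carrying rule to shrink integer coefficients. The non-archimedean zeros control a final congruence.

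### 3.2 Negative Results

The following limitations hold even when only the ordering must be reproduced. Let $E_t$ have states $1,2$ and actions $a,b,c$. In either state, these actions switch to the other state with probabilities $t,\frac12,1$ respectively. Let $\succeq_t$ order policies by the long-run fraction of time spent in state 2.

**Proposition 3.5.** *Let $0<t<\frac13$.*

1. *A reward machine expresses $\succeq_t$ if and only if $t$ is algebraic.*
2. *For every such machine, $\gamma$ is irrational and $1/\gamma$ is an algebraic integer.*
3. *For each $m$, only finitely many $t$ admit such a machine with at most $m$ states.*

Proof: B.3.

If two indifference curves meet at a generalised policy, then every machine expressing the ordering must be singular there. Each meeting point imposes a polynomial equation on $\gamma$ and $t$.

**Proposition 3.6.** *There is a communicating two-state environment with rational transition probabilities, in which every policy has exactly one recurrent class, and in which $Ord_{LAR}(E)\not\subseteq Ord_{RM}(E)$.* Proof: B.3.

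The objective in this example is real analytic on $\Pi$. Discontinuity is therefore not the only obstruction to expressing average reward.

**Proposition 3.7.** *Suppose $|\mathcal A|\ge2$ and $E$ is not irreducible. Then some $N/D$, with $N,D\in\mathbb Q[\Pi]$ and $D$ nonvanishing on $\Pi$, induces an ordering outside $Ord_{RM}(E)$.* Proof: B.3.

Among algebraic environments with a choice of actions, the characterisation in Theorem 3.1 thus holds precisely in the irreducible ones.

## 4 Discussion and Related Work

Abel et al. (2021) proposed policy orderings as a test of expressivity, and Subramani et al. (2024) applied this test to the formalisms considered here. Toro Icarte et al. (2022) describe the *reward assignments* of reward machines in terms of regular languages. We describe their *expected values*, as functions of the policy.

The easy direction of Theorem 3.1 is the standard argument by Cramer's rule. Grinberg & Precup (2013) and Müller & Montúfar (2022) study rationality in the policy in detail. Lehrer et al. (2016) solve a different inverse problem, characterising optimal values as functions of the discount factor when the decision process is free to vary.

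Several classical results connect average and discounted reward. Blackwell (1962) shows that some policy is optimal for all discount factors near one. Ross (1968) obtains a reduction by changing the transition probabilities. Average reward is also proportional to discounted value when each policy starts from its own stationary distribution (see Naik et al., 2019). Corollary 3.3 keeps the transitions and the initial distribution fixed, and preserves the value of every stationary policy. For translations that cannot depend on the transition probabilities, Alur et al. (2022) rule out reducing reachability to discounted machines, and Le et al. (2024) reduce $\omega$-regular objectives to limit-average machines.

The closest result in spirit is due to Mossel & Peres (2005). They show that a finite automaton can turn a $p$-coin into an $f(p)$-coin, for $f:(0,1)\to(0,1)$, exactly when $f$ is rational over $\mathbb Q$. Paes Leme & Schneider (2026) show that the multivariate analogue on the open simplex fails. We borrow from Mossel and Peres the use of restarting blocks and of words with equal letter counts. In their setting waiting is free, and common factors cancel from a ratio of probabilities. Discounting prevents this cancellation, which is why conditions on the poles appear.

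Two further ingredients have precedents. Prefix codes with prescribed letter counts were studied by Carter & Gill (1974). Carrying by a relation with one dominant coefficient is used in non-standard numeration systems (Frougny et al., 2011).

### 4.1 Limitations and Future Work

Our results concern stationary policies, which cannot observe the machine state. A policy that does observe it may exploit the machine, so Corollary 3.3 is not an algorithm for average-reward RL. The machines also depend on $\mathcal T$, and we give no upper bound on their size. By Proposition 3.5, no bound in terms of $|\mathcal S|$ and $|\mathcal A|$ exists.

Theorem 3.4 leaves the case of equality open. Appendix A.2 shows that this case cannot be decided from the locations of the poles alone. We also do not classify the evaluation functions of machines with transcendental discount factors, although Corollary 3.2 covers their semialgebraic orderings.

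## 5 Conclusion

In irreducible environments with algebraic data, reward machines express exactly the pole-free rational functions of a stationary policy. These include all limit average rewards. The discount factors that can express a given objective are governed by its complex and non-archimedean poles, and this dependence is already visible with two states.

## Reproducibility Statement

The paper is theoretical. Appendix B proves every result and begins by stating the published theorems on which the proofs rely.

## A Appendix: Further Discussion

### A.1 An explicit machine for average reward

Delete action $a$ from $E_t$. Let $h_i=\pi(b|i)/2$ be the probability of staying in state $i$, and put $\lambda_i=1-h_i$. The fraction of time spent in state 2 is $\lambda_1/(\lambda_1+\lambda_2)$.

Take $\gamma=2^{-1/2}$ and read blocks of two transitions. Start another block if one of the following occurs, and otherwise stop:

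- the first transition stays;
- the first transition switches using $b$, and the second action is $b$;
- the first action is $c$, and the second transition stays.

From state $i$, with $j$ the other state, the restart probability is
$$h_i+2h_ih_j+(1-2h_i)h_j=h_1+h_2.$$

In a block starting at state 1, pay $\frac12$ at the first transition if it switches. In a block starting at state 2, pay at the second transition if both transitions switch. The amount is $1/\gamma$ if the first action was $b$, and $1/(2\gamma)$ if it was $c$. Either kind of block has expected discounted reward $\lambda_1/2$. The value from either state is therefore the solution of
$$V=\frac{\lambda_1}{2}+\frac{h_1+h_2}{2}\,V,$$
which is $V=\lambda_1/(\lambda_1+\lambda_2)$.

### A.2 Comparing discount factors

Take one state and two actions $a,b$. Put $u=\pi(a|s)$ and $J=1/(\kappa-u)$, with $\kappa>1$ rational. At the pole, the complex growth rate is $2\kappa-1$ and the non-archimedean growth rate is $\max(1,|\kappa|)$. Theorem 3.4 gives the following.

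- With $\gamma=\frac12$, $J$ is expressible if $\kappa>\frac32$ and inexpressible if $\kappa<\frac32$.
- With $\gamma=0.99$, the denominator of $\kappa$ must be divisible by $99$. It suffices that it is divisible by $3^3\cdot11^2$ and that $\kappa>199/198$.

In particular, $1/(2-u)$ is expressible with discount factor $\frac12$, but not with $0.99$.

The case $\gamma=\frac12$, $\kappa=\frac32$ gives equality. Restarting with sign $+$ after $a$ and sign $-$ after $b$ has weight $u-\frac12$, so $J$ is expressible by Lemma B.3. However, $J^2$ is not. The series defining the value of any machine with this discount factor is analytic on $|u|+|1-u|<2$, and is $O(1/(\frac32-u))$ as $u\uparrow\frac32$.

## B Appendix: Theorems and Proofs

We use the Perron–Frobenius theorem and the following standard results.

- **(S1)** A proper ideal of a commutative unital complex Banach algebra lies in the kernel of a unital homomorphism to $\mathbb C$ of norm one (Rudin, 1991, Chapters 10–11).
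- **(S2)** A commutative ring with a submultiplicative seminorm satisfying $\|1\|=1$ has a multiplicative seminorm $|\cdot|\le\|\cdot\|$ with $|1|=1$ (Berkovich, 1990, Theorem 1.2.1, applied to the completion).
- **(S3)** A homomorphism from a ring to an algebraically closed field extends to every integral extension of the ring (Atiyah & Macdonald, 1969, Chapter 5).
- **(S4)** Every number field $F_0\subset\mathbb R$ contains an algebraic integer $\theta>1$ such that $|\sigma(\theta)|<1$ for every embedding $\sigma:F_0\to\mathbb C$ other than the inclusion (Salem, 1963, Chapter I).
- **(S5)** A nonempty subset of $\mathbb R^n$ defined by a first-order formula of ordered fields with algebraic parameters contains a point with algebraic coordinates (Tarski–Seidenberg; Bochnak et al., 1998, Chapter 5).

### B.1 Basic Results of Expressivity

Given a machine, let $M$ be the matrix indexed by $\mathcal S\times U$ whose $((s,u),(s',u'))$ entry is the sum of $p_e$ over edges $e$ from $s$ to $s'$ with $\delta(u,e)=u'$. Put $\Delta=\det(I-\gamma M)\in F[\Pi]$.

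**Lemma B.1.** *In any environment, $\Delta$ has no zero in $\Pi$, and $\Delta J\in\mathbb R[\Pi]$. Every zero $z$ of $\Delta$ satisfies $|\gamma(z)|\rho(z)\ge1$.*

*Proof.* On $\Pi$ the matrix $M$ is stochastic, so $I-\gamma M$ is invertible. The vector of values is $(I-\gamma M)^{-1}$ applied to the vector of expected one-step rewards, which is polynomial in $\pi$. Cramer's rule gives the first claim.

If $\Delta(z)=0$, then $1/\gamma(z)$ is an eigenvalue of $M(z)$. In row $(s,u)$ of $M^n$, each length-$n$ path from $s$ contributes to exactly one entry. Considering a largest coordinate of an eigenvector gives $|\gamma(z)|^{-n}\le m_n(z)$. ∎

**Lemma B.2.** *Let $E$ be irreducible and $s\in\mathcal S$. The polynomials $p_w$, for nonempty paths $w$ from $s$ to $s$, span $F[\Pi]$ over $F$.*

**Intuition:** Importance weighting lets the machine simulate a visit to any state within a bounded time.

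*Proof.* We first show that, for any two states, $1$ lies in the span of the paths from the first to the second. Let $S_0$ consist of the target state. Obtain $S_{k+1}$ from $S_k$ by adding each state at which every action has an edge into $S_k$. These sets exhaust $\mathcal S$, since otherwise some deterministic policy would never leave the complement of their union.

For $S_0$, use the empty path. At a state of $S_{k+1}\setminus S_k$, choose an edge $e_a$ into $S_k$ for each action $a$. Then $1=\sum_a p_{e_a}/\mathcal T(e_a)$. Multiply each term by the representation of $1$ starting at the end of $e_a$. This completes the induction.

Each coordinate of $\pi$ equals $p_e/\mathcal T(e)$ for some edge $e$. Multiply it by representations of $1$ leading from $s$ to the start of $e$, and from the end of $e$ to $s$. This places every coordinate in the required span. The span is closed under products, so it is all of $F[\Pi]$. ∎

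A *signed code from $s$* is a finite prefix-free set $C$ of paths from $s$, with signs $\epsilon(w)=\pm1$. Its *weight* is $\sum_{w\in C}\epsilon(w)x_w$. The set of all length-$n$ paths from $s$, with positive signs, has weight $\gamma^n$.

**Lemma B.3.** *Let $E$ be irreducible, $0<\gamma<1$, and $D$ nonvanishing on $\Pi$. Suppose that from each state $s$ there is a signed code $C_s$ of nonempty paths with weight $W_s\equiv1\pmod D$. Then, for every $N\in\mathbb R[\Pi]$, a machine with discount factor $\gamma$ expresses $N/D$.*

*Proof.* The function $N(1-W_s)/D$ is a polynomial. By Lemma B.2 over $\mathbb R$, there is a finitely supported real function $c$ on nonempty paths such that, for each $s$,
$$\sum_{w\text{ from }s}c(w)\gamma^{|w|-1}p_w=\frac{N(1-W_s)}D .$$
At the last transition of a history $h$, pay
$$R(h)=\sum\epsilon(v_1)\cdots\epsilon(v_k)\,c(w),$$
where the sum is over factorisations $h=v_1\cdots v_kw$ with $k\ge0$, each $v_i\in\bigcup_sC_s$, and $w$ nonempty.

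This needs only finite memory. The codes are prefix-free, so a trajectory is parsed into code paths in a unique way, until parsing fails. Let $\ell$ bound the lengths of paths in the codes and in the support of $c$. It suffices to store the last $\ell$ edges, the parsing boundaries in that window, and the accumulated sign at each boundary.

The values $V_s$ of this machine, started at $s$, satisfy
$$V_s=\frac{N(1-W_s)}D+\sum_{v\in C_s}\epsilon(v)\,x_v\,V_{\mathrm{end}(v)} .$$
On $\Pi$ we have $\sum_{v\in C_s}x_v\le\gamma<1$, so the solution is unique. Setting $V_s=N/D$ for all $s$ solves the system. ∎

### B.2 Novel Results of Expressivity

Let $Y$ be a countable alphabet, also regarded as a set of commuting variables. The *content* of a word is its vector $\alpha$ of letter counts. There are $\binom k\alpha$ words with content $\alpha$, where $k=|\alpha|$. For $f=\sum_\alpha f_\alpha y^\alpha\in\mathbb C[Y]$, define
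$$\|f\|=\sum_{k\ge0}\ \max_{|\alpha|=k}\ |f_\alpha|\Big/\binom k\alpha .$$
The identity $\sum_{|\beta|=j}\binom j\beta\binom k{\alpha-\beta}=\binom{j+k}\alpha$ gives $\|fg\|\le\|f\|\,\|g\|$.

For $r\ge1$, let $\mathfrak b_r$ be the ideal of $\mathbb Z[Y]$ generated by the monomials $(yy')^r$ with $y\ne y'$.

**Lemma B.4.** *Let $g_1,\dots,g_d\in\mathbb Z[Y]$ satisfy $\sum_i\|g_i\|\le1$. There are disjoint finite sets $G_1,\dots,G_d$ of signed words, with prefix-free union, such that the signed monomials of the words in $G_i$ sum to $g_i$.*

*Proof.* It suffices to find a prefix-free set with $n_\alpha=\sum_i|(g_i)_\alpha|$ words of each content $\alpha$. Put $\eta_k=\max_{|\alpha|=k}n_\alpha/\binom k\alpha$, so that $\sum_k\eta_k\le1$. Choose words in order of length.

Consider a uniformly random word with content $\alpha$, where $|\alpha|=k$. Its prefix of length $j<k$ is uniform conditional on the content of that prefix. The prefix has therefore already been chosen with probability at most $\eta_j$. At least a fraction $1-\sum_{j<k}\eta_j\ge\eta_k$ of the words with content $\alpha$ remain available, which is enough. ∎

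**Lemma B.5.** *Let $q\ge1$ and $r\ge2$ be integers, and let $Q\in\mathbb Z[Y]$ satisfy $\|Q\|\le q/2$. Every $f\in\mathfrak b_r$ is congruent modulo $q-Q$ to some $g\in\mathbb Z[Y]$ with $\|g\|\le3q/r$.*

**Intuition:** We carry in base $q$. Each round halves the norm of the part that is carried.

*Proof.* Divide each coefficient of $f$ by $q$, rounding towards zero. This gives $f=qf'+f''$, where $\|f'\|\le\|f\|/q$ and the coefficients of $f''$ have absolute value less than $q$. Both $f'$ and $f''$ lie in the monomial ideal $\mathfrak b_r$.

A monomial of degree $k$ in $\mathfrak b_r$ has $k\ge2r$ and has an exponent between $r$ and $k-r$. Its multinomial coefficient is thus at least $\binom k2$, and
$$\|f''\|\le q\sum_{k\ge2r}\binom k2^{-1}=\frac{2q}{2r-1}.$$
The polynomial $Qf'+f''$ lies in $\mathfrak b_r$, is congruent to $f$, and has norm at most $\|f\|/2+2q/(2r-1)$. Under iteration, the limit superior of the norms is at most $4q/(2r-1)<3q/r$. ∎

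For the next two lemmas, assume the hypotheses of Theorem 3.4(2), with $D$ nonconstant. Then $D$ has no zero in $\Pi$, since $\gamma\rho=\gamma<1$ there.

Fix a state $s$. Let $Y$ be the set of *excursions*: nonempty paths from $s$ to $s$ that do not visit $s$ in between. Concatenation identifies words over $Y$ with paths from $s$ to $s$, and prefix-free sets of words give prefix-free sets of paths. Define
$$\Lambda=F[\Pi]/(D),\qquad \phi:\mathbb Q[Y]\to\Lambda,\quad \phi(y)=x_y,$$
and the subrings
$$\Lambda_0=\phi(\mathbb Q[Y]),\qquad B_0=\phi(\mathbb Z[Y]),\qquad B=B_0[\gamma].$$

**Lemma B.6.**

1. *There are an integer $q\ge1$ and $Q\in\mathbb Z[Y]$ with $\phi(Q)=q$ and $\|Q\|\le q/2$.*
2. *For every $r\ge1$, $\phi(\mathfrak b_r)$ contains a positive integer.*
3. *There are $b_1,\dots,b_d\in B_0$ with $1=\sum_{i=1}^d\gamma^ib_i$. Equivalently, $\gamma$ is a unit of $B$.*

**Intuition:** The failure of any of these relations produces a zero of $D$ that the hypotheses forbid.

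*Proof.* We begin with three observations.

*Extension.* By Lemma B.2, $\Lambda=F\Lambda_0$, so $\Lambda$ is a finite $\Lambda_0$-module. By (S3), a homomorphism from any ring between $\Lambda_0$ and $\Lambda$ to an algebraically closed field extends to $\Lambda$. If the field is $\mathbb C$ or is non-archimedean, this gives a zero of $D$.

*Connectivity.* For a generalised policy $z$, call $e$ *live* if $p_e(z)\ne0$. Each state has an action whose coordinate is nonzero at $z$, and all edges of that action are live. The live edges therefore include those of a deterministic policy, and form a strongly connected graph.

*Growth.* Suppose that $\sum_y|x_y(z)|\le1$ in the complex case, or that $\sup_y|x_y(z)|\le1$ in the non-archimedean case. We claim that $|\gamma(z)|\rho(z)\le1$. Splitting off the first excursion shows, by induction on $n$, that the sum (respectively, maximum) of $|x_w(z)|$ over length-$n$ paths from $s$ to $s$ is at most one. Fix live paths from $s$ to each state and back. Attaching these to arbitrary paths shows that $|\gamma(z)|^nm_n(z)$ is bounded, which proves the claim.

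**Part 1.** Complete $\mathbb C[Y]$ under $\|\cdot\|$ to obtain a Banach algebra. The closure of the complex span of $\ker\phi$ is an ideal. If it is proper, (S1) gives a homomorphism $\chi$ of norm one that vanishes on it. Any nonempty finite sum $\sum_y c_yy$ with $|c_y|=1$ has norm one. Choosing the phases $c_y$ gives $\sum_y|\chi(y)|\le1$.

The restriction of $\chi$ to $\mathbb Q[Y]$ factors through $\Lambda_0$. It thus extends to a complex zero $z$ with $|\gamma(z)|\rho(z)\le1$, which is a contradiction.

Hence $\|1-\sum_ic_if_i\|<\frac12$ for finitely many $c_i\in\mathbb C$ and $f_i\in\ker\phi$. The inequality survives replacing each $c_i$ by its real part, and then by a nearby rational. Choose $q$ to clear denominators, and put $Q=q(1-\sum_ic_if_i)$.

**Part 2.** Suppose that $\ker\phi$ and $\mathfrak b_1$ lie in a common maximal ideal of $\mathbb Q[Y]$. Its residue field is countable and has characteristic zero, so it embeds in $\mathbb C$. We obtain a complex zero $z$ at which at most one $x_y(z)$ is nonzero.

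If a state had two live outgoing edges, shortest live paths from and to $s$ would complete them to two distinct live excursions. Each state therefore has just one live outgoing edge. The coordinates of $z$ are then those of a deterministic policy $\pi_0$. Since $D(z)$ is the image of $D(\pi_0)\in F$ under an embedding, $D(\pi_0)=0$. This is a contradiction.

Thus $\ker\phi$ and $\mathfrak b_1$ generate the unit ideal. Clearing denominators gives $H\in\mathfrak b_1$ such that $\phi(H)$ is a positive integer. Since $H$ involves finitely many variables, a sufficiently high power of $H$ lies in $\mathfrak b_r$.

**Part 3.** Suppose that $\gamma$ is not a unit of $B$. On $B[1/\gamma]\subseteq\Lambda$, define
$$\|f\|_\gamma=\inf\{2^{-k}:k\in\mathbb Z,\ f\in\gamma^kB\}.$$
This is a submultiplicative seminorm with $\|1\|_\gamma=1$. By (S2), there is a multiplicative seminorm with $|b|\le1$ on $B$ and $0<|\gamma|\le\frac12$. It is non-archimedean because it is bounded on $\mathbb Z$.

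Divide by its kernel, take fractions, and extend the absolute value to an algebraic closure $L$. The field $L$ has characteristic zero. Otherwise the image of $\gamma$, a nonzero root of a primitive integer polynomial, would be algebraic over a finite field and would have absolute value one.

The map to $L$ therefore extends to $\mathbb Q\cdot B[1/\gamma]\supseteq\Lambda_0$, and then to $\Lambda$. The resulting zero has $|\gamma(z)|<1$ and $|x_y(z)|\le1$ for all $y$. Hence $|\gamma(z)|\rho(z)\le1$, which is a contradiction. ∎

**Lemma B.7.** *There is a signed code of nonempty paths from $s$ whose weight is $1$ in $\Lambda$.*

**Intuition:** We first realise every multiple of a fixed integer. We then choose $n$ so that $1-\gamma^n$ is highly divisible, and correct the code consisting of all length-$n$ paths.

*Proof.* Take $q,Q,d$ from Lemma B.6, and put $r=3qd$. Choose $H\in\mathfrak b_r$ such that $K=\phi(H)$ is a positive integer.

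**Step 1: every element of $KB$ is the weight of a signed code from $s$.** Write $b\in B$ as a polynomial in $\gamma$ over $B_0$, of degree at most $j$. Use $\gamma^k=\sum_{i=1}^d\gamma^{k+i}b_i$ to eliminate the powers $k=0,\dots,j$ in turn. This gives
$$b=\sum_{i=1}^d\gamma^{j+i}\phi(f_i),\qquad f_i\in\mathbb Z[Y].$$
Applying Lemma B.5 to $Hf_i$ gives $g_i\in\mathbb Z[Y]$ with $\phi(g_i)=K\phi(f_i)$ and $\|g_i\|\le1/d$.

Take the sets $G_i$ from Lemma B.4. Replace each word in $G_i$ by all its extensions by $j+i$ edges, keeping its sign. The result is a signed code of weight $\sum_i\gamma^{j+i}\phi(g_i)=Kb$.

**Step 2: correcting the full code.** Applying Lemma B.6(2) to $\mathfrak b_K$ gives a positive integer
$$K'=\sum_{(y,y')\in P}x_y^Kx_{y'}\,h_{y,y'},$$
where $P$ is a finite set of ordered pairs of distinct excursions and $h_{y,y'}\in B_0$.

For each pair in $P$, *mark* the $K$ words $y^iy'y^{K-i}$ with $1\le i\le K$. All marked words are distinct and have $K+1$ letters, so they form a prefix-free set. Those belonging to $(y,y')$ have weight $x_y^Kx_{y'}$ and path length $\ell_{y,y'}=K|y|+|y'|$.

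Since $\gamma$ satisfies a primitive integer polynomial, $\mathbb Z[\gamma]$ is finite modulo every prime, and hence modulo every positive integer. The powers of $\gamma$ therefore take finitely many values in $B/KK'B$. As $\gamma$ is a unit of $B$, there are $n>\max\ell_{y,y'}$ and $b\in B$ such that
$$1-\gamma^n=KK'b.$$

Start with all length-$n$ paths from $s$, with positive signs. Delete every path that extends a marked word. For each pair in $P$, this reduces the weight by $Kx_y^Kx_{y'}\gamma^{n-\ell_{y,y'}}$.

Next, for each pair, choose one of its marked words $v$. Insert the paths $vw$, with the signs of $w$, where $w$ ranges over a code from Step 1 of weight
$$K\bigl(\gamma^{n-\ell_{y,y'}}+b\,h_{y,y'}\bigr).$$
The resulting paths are nonempty and prefix-free. Their total weight is
$$\gamma^n+Kb\sum_{(y,y')\in P}x_y^Kx_{y'}h_{y,y'}=\gamma^n+KK'b=1.\qquad∎$$

**Proof of Theorem 3.4.** For part 1, Lemma B.1 and coprimality imply that $D$ divides $\Delta$ in $\mathbb R[\Pi]$, and hence in $F[\Pi]$. Every zero of $D$ is thus a zero of $\Delta$, and Lemma B.1 gives the inequality.

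For part 2, apply Lemma B.7 at each state, followed by Lemma B.3. If $D$ is constant, apply Lemma B.3 directly with empty codes. ∎

**Proof of Theorem 3.1.** Necessity follows from Lemma B.1, with $D=\Delta$. For sufficiency, we may assume that $D$ is nonconstant, by Lemma B.3.

We first show that $\rho\ge\rho_0$ on the plain zeros of $D$, for some $\rho_0>1$. The function $\rho$ is continuous on plain generalised policies, being the spectral radius of $\bar P_z$. Repeating a closed path $w$ shows that $|p_w(z)|\le\rho(z)^{|w|}$. By Lemma B.2, the sublevel sets of $\rho$ are therefore bounded. It follows that $\rho$ attains a minimum on the plain zeros of $D$.

Suppose that $\rho(z)=1$ at such a zero. The matrix $\bar P_z$ is irreducible, and its row sums $\sum_a|z(a|s)|$ are at least one. Pairing with a positive left Perron vector shows that all these sums equal one. Since $\sum_az(a|s)=1$, each $z(a|s)$ is real and nonnegative. Then $z\in\Pi$, contrary to the assumption on $D$.

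Let $F_0$ be the number field generated by the transition probabilities and the coefficients of $D$. Take $\theta$ from (S4), choosing $\theta=2$ if $F_0=\mathbb Q$. Put $\gamma=\theta^{-1/n}$, where $n$ is any positive integer with $\gamma\rho_0>1$, and put $F=F_0(\gamma)$. We check the hypotheses of Theorem 3.4(2) at a zero $z$.

- If $z$ is non-archimedean, then $|\gamma(z)|\ge1$, because $1/\gamma$ is an algebraic integer. There is nothing to check.
- If $z$ is complex and does not fix $F_0$, then $|\gamma(z)|=|\theta(z)|^{-1/n}>1$ and $\rho(z)\ge1$.
- If $z$ is complex and fixes $F_0$, then $|\gamma(z)|=\gamma$. Its coordinates form a plain zero with the same growth rate, so $\gamma\rho(z)\ge\gamma\rho_0>1$. ∎

**Proof of Corollary 3.2.** Necessity follows from Lemma B.1. Conversely, suppose that the ordering is induced by a pair $(N,D)$ of degree at most $k$, with $D$ nonvanishing on $\Pi$. The coefficient vectors of all such pairs form a nonempty set defined by a first-order formula with algebraic parameters. By (S5), some pair has algebraic coefficients. Apply Theorem 3.1 to it. ∎

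**Proof of Corollary 3.3.** Let $P_\pi$ be the state transition matrix, $\mu_\pi$ its stationary row vector, and $r_\pi$ the column vector of expected one-step rewards. Let $\nu$ be the uniform probability row vector, and put $Z_\pi=I-P_\pi+\mathbf 1\nu$. Then $\mu_\pi Z_\pi=\nu$.

If $Z_\pi v=0$, it follows that $\nu v=0$ and $P_\pi v=v$. Irreducibility makes $v$ constant, so $v=0$. Hence
$$J_{LAR}(\pi)=\mu_\pi r_\pi=\nu Z_\pi^{-1}r_\pi.$$
The denominator $\det Z_\pi$ has algebraic coefficients and no zero in $\Pi$, so Theorem 3.1 applies. ∎

### B.3 Novel Results of Non-Expressivity

In this subsection, $F=\mathbb R$ and all generalised policies are plain.

**Lemma B.8.** *Let $c_1,c_2$ be polynomial maps from $\mathbb C$ to generalised policies, both passing through $z$. Suppose that each maps a nondegenerate real interval into an indifference class of $\succeq$, and that the two classes differ. Then every machine expressing $\succeq$ has $\Delta(z)=0$, and hence $\gamma\rho(z)\ge1$.*

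*Proof.* Write the evaluation function as $N/\Delta$, and let $v_1\ne v_2$ be its values on the two classes. The polynomial identity $N\circ c_i=v_i\,(\Delta\circ c_i)$ holds on an interval, and therefore everywhere. Thus $v_1\Delta(z)=N(z)=v_2\Delta(z)$, so $\Delta(z)=0$. The inequality follows from Lemma B.1. ∎

In a two-state environment, let $\lambda_i$ be the probability of leaving state $i$. This is an affine function of the policy. When $\lambda_1+\lambda_2>0$ on $\Pi$, the fraction of time spent in state 2 is $\lambda_1/(\lambda_1+\lambda_2)$.

If this ratio is nonconstant, Lemma B.8 applies to every real $z$ with $\lambda_1(z)=\lambda_2(z)=0$. To see this, take two policies in the relative interior of $\Pi$ with different ratios. The ratio is constant, away from $z$, on the line joining either policy to $z$.

**Proof of Proposition 3.5.** The environment $E_t$ is irreducible, so Corollary 3.3 gives a machine whenever $t$ is algebraic. Now suppose that some machine expresses $\succeq_t$.

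Let $z_1$ assign $(0,2,-1)$ to the actions $(a,b,c)$ in both states. Then $\lambda_1(z_1)=\lambda_2(z_1)=0$, so $\Delta(z_1)=0$. The nonzero edge weights from each state are $1,1,-1$. Thus $M(z_1)$ is an integer matrix that depends only on $\delta$. Its eigenvalue $1/\gamma$ is an algebraic integer.

Next put $\tau=t/(1-t)$, and let $z_2$ assign $(1+\tau,0,-\tau)$ in both states. The nonzero edge weights are $1$ for staying with $a$, $\tau$ for switching with $a$, and $-\tau$ for switching with $c$. Again $\lambda_1=\lambda_2=0$, so
$$\det\bigl(I-\gamma(M_0+\tau M_1)\bigr)=0.$$
Here $M_0$ and $M_1$ are integer matrices that depend only on $\delta$, and $M_0$ is stochastic. The left side is a polynomial in $\tau$ with algebraic coefficients, and it is nonzero at $\tau=0$. Hence $\tau$ and $t$ are algebraic. This proves part 1.

Both row sums of $\bar P_{z_2}$ equal $1+2\tau<2$, so Lemma B.8 gives $1<1/\gamma<2$. A rational algebraic integer is an integer, so $\gamma$ is irrational. This proves part 2.

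There are finitely many update functions $\delta$ on at most $m$ states. For each of them, $z_1$ permits finitely many $\gamma$. For each such $\gamma$, $z_2$ permits finitely many $t$. This proves part 3. ∎

**Proof of Proposition 3.6.** Use two states and actions $a,b$. Action $b$ always switches. Action $a$ stays in state 1, and switches from state 2 with probability $\frac12$. The environment is communicating. Since $\lambda_2\ge\frac12$, every policy has exactly one recurrent class.

Order policies by the fraction of time spent in state 2. Let $z$ assign $(1,0)$ in state 1 and $(2,-1)$ in state 2. Then $\lambda_1(z)=\lambda_2(z)=0$, while
$$\bar P_z=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$
Thus $\rho(z)=1$, and Lemma B.8 would require $\gamma\ge1$. ∎

**Proof of Proposition 3.7.** There are two cases.

*Case 1: some policy $\pi_0$ has a transient state $s$.* Transience depends only on the support, so we may take $\pi_0$ rational. Choose a state $s'\ne s$, and actions $a,a'$ with $\pi_0(a|s)<1$ and $\pi_0(a'|s')<1$.

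Obtain $\pi_{u,v}$ from $\pi_0$ by mixing in action $a$ at $s$ with weight $u$, and action $a'$ at $s'$ with weight $v$. The parameters $u,v$ extend to affine functions on $\Pi$ with rational coefficients. For rational $0<\varepsilon<1$, consider
$$J=\frac{v}{u^2+\varepsilon^2}.$$
For $k\in\{0,\frac12\}$, the curve $u\mapsto\pi_{u,\,k(u^2+\varepsilon^2)}$ maps $[0,1]$ into the class $J=k$. Both curves pass through $z=\pi_{\mathrm i\varepsilon,0}$, where $\mathrm i^2=-1$.

The matrix $\bar P_z$ differs from $P_{\pi_0}$ only in row $s$. It is therefore block triangular, with the recurrent blocks unchanged. For small $\varepsilon$, its transient block still has spectral radius less than one. Hence $\rho(z)=1$, and Lemma B.8 rules out every machine.

*Case 2: no policy has a transient state.* Some policy has a nonempty proper closed set $C$. Follow this policy on $C$ and act uniformly elsewhere. No edge can enter $C$ from outside, since its source would be transient. Considering the uniform policy then shows that no edge leaves $C$ either.

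Every machine value is consequently a function of $\pi|_C$ plus a function of $\pi|_{\mathcal S\setminus C}$. Take $s\in C$ and $s'\notin C$, and order policies by $\pi(a|s)\pi(a|s')$. Consider four policies that choose deterministically between $a$ and one other action at $s$ and $s'$, and agree elsewhere. Index their machine values by the two factors. The ordering requires $J_{11}>J_{10}=J_{01}=J_{00}$, whereas additivity requires $J_{11}+J_{00}=J_{10}+J_{01}$. This is a contradiction. ∎
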